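# Number and Location of Point Actuators in Planar Elliptic Control Problems in Measure Spaces with Remote Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elliptic control problems in measure spaces with separated control and observation regions are studied as the cost parameter $\alpha$ tends to zero. The main result concerns smooth planar problems that are analytic near the boundary of the control region, and any target whose attainable part cannot be continued up to that region. For small $\alpha$ the optimal control is then a finite sum of Dirac measures. Along a sequence $\alpha\to0$, their number is asymptotic to an explicit multiple of $\log(1/\alpha)$, almost all signs alternate, and the points become equally spaced for an equilibrium measure that does not depend on the target. For almost every target no subsequence is needed. The same law holds for Neumann control on an analytic boundary. For distributed control of the Poisson equation, half as many actuators give asymptotically the same tracking error. For this equation in three dimensions, nearly optimal controls need of the order of $\log^2(1/\alpha)$ actuators for almost every target.

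**Key words.** measure controls, sparsity, actuator placement, elliptic partial differential equation, condenser capacity, boundary control

**AMS subject classifications.** 49K20, 35J25, 31A15, 41A50

## 1. Introduction.

We study the behavior as $\alpha\to0$ of the solutions to

$$\min_{u\in\mathcal M(E)}J_\alpha(u)=\frac12\|y-y_d\|_{L^2(\omega)}^2+\alpha\|u\|_{\mathcal M(E)},\tag{1.1}$$

where $\mathcal M(E)$ is the space of real Borel measures on a compact set $E$ and

$$-\Delta y+c_0y=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma.\tag{1.2}$$

The following assumptions are in force up to section 6.

- The domain $\Omega\subset\mathbb R^2$ is bounded and simply connected, with $C^\infty$ boundary $\Gamma$.
- The set $E\subset\Omega$ is the closed region bounded by an analytic Jordan curve $\Sigma$.
- The set $\omega\ne\emptyset$ is open and Lipschitz, $\bar\omega\subset\Omega\setminus E$, and $\Omega\setminus(E\cup\bar\omega)$ is connected.
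- We have $y_d\in L^2(\omega)$, and $0\le c_0\in C^\infty(\bar\Omega)$ is real analytic near $\Sigma$.

Casas, Clason, and Kunisch [6] analyzed such problems as a means of deciding where finitely many point actuators should be placed. This raises two questions: how many actuators does a given $\alpha$ produce, and where are they? If the Poisson equation is controlled and observed everywhere and the target is bounded, the optimal control contains no Dirac measure at all, as shown by Pieper and Vexler [13]. We therefore separate the two regions, using the framework of [7].

The number of points can be bounded when there are finitely many observations [4]. Their positions are understood when the data are close to the state of a fixed nondegenerate sparse measure [8]. Limit densities are also known for nonconvex location problems with a prescribed number of sites [5]. We know of no earlier asymptotics for the number or the positions selected by (1.1) when the target is not attainable.

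The answer is expressed through the function $U\in H^1(\Omega)$ of least Dirichlet integral with $U=0$ on $\omega$ and $U=1$ on $E$. It satisfies $\partial_\nu U=0$ on $\Gamma$, although (1.2) has a Dirichlet condition, and it does not depend on $c_0$. Let

$$\gamma=\int_\Omega|\nabla U|^2dx=\int_\Sigma|\nabla U|\,d\sigma$$

be the capacity of this condenser. Let $\tau\in[0,1]$ be the level of $U$ up to which the attainable part of $y_d$ continues as a solution of the homogeneous equation (Definition 2.1). If $\tau<1$, the optimal control for small $\alpha$ is $\sum_{j=1}^{N(\alpha)}\lambda_j\delta_{x_j}$ with $x_j\in\Sigma$. We prove in Theorem 5.2 that, along a sequence $\alpha\to0$,

$$N(\alpha)\sim\frac{\gamma}{\pi(1+\tau)}\log\frac1\alpha,\qquad \frac1{N(\alpha)}\sum_j\delta_{x_j}\overset{*}{\rightharpoonup}\frac{|\nabla U|}{\gamma}\,d\sigma .\tag{1.3}$$

Moreover, almost all neighbors have opposite signs and are asymptotically equidistant for the limit measure. Thus the target affects the number only through $\tau$, and it does not affect the limit distribution.

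No subsequence is needed for fields of point sources outside $E\cup\bar\omega$, or for nonzero constant targets when $c_0=0$. The same is true for almost every target in the sense of Corollary 4.3, and then $\tau=0$.

Our model is the Jentzsch–Szegő theorem on zeros of partial sums, together with Kadec's theorem on alternation points [1], [10]. The growth estimates follow Walsh's theory of maximal convergence [16], and we adapt an overconvergence argument that goes back to Bourion [3]. Counting zeros of an analytic dual function to bound a number of atoms is known in statistics [14]. In (1.1), however, there is no polynomial degree and no alternation theorem. We obtain alternation from exact growth rates of the state, and a matching upper bound from the adjoint state.

Section 2 contains the optimality system, and section 3 the continuation estimates. The growth of the optimal states is determined in section 4, and (1.3) is proved in section 5. Section 6 compares the optimal controls with sparser ones. Other geometries, including three dimensions, are treated in section 7, and Neumann control in section 8.

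## 2. Optimality conditions.

We write $A=-\Delta+c_0$, and $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(\omega)$. The solution to (1.2) is $Su=\int G(\cdot,p)\,du(p)$, where $G$ is the Green function. For $g\in L^2(\omega)$, let $S^*g\in H^2(\Omega)\cap H^1_0(\Omega)$ solve $AS^*g=\chi_\omega g$. Then $(Su,g)=\int_ES^*g\,du$.

Let $Y$ be the closure of $\{Su|_\omega:u\in\mathcal M(E)\}$ in $L^2(\omega)$. We call the projection of $y_d$ onto $Y$ its attainable part. Replacing $y_d$ by this projection changes $J_\alpha$ by a constant, so we assume $y_d\in Y$ up to section 6.

Sets such as $\{U<t\}$ are understood as subsets of $\bar\Omega$. By the maximum principle, $0<U<1$ outside $E\cup\bar\omega$, every component of $\{U<t\}$ meets $\omega$, and every component of $\{U>t\}$ meets $E$. We set

$$\|v\|_{<t}=\sup_{\{U<t\}}|v|,\qquad \|v\|_{>t}=\sup_{\{U>t\}}|v|.$$

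A *solution in* a relatively open set $O\subset\bar\Omega$ is a function $v\in C^\infty(O)$ with $Av=0$ in $O$ and $v=0$ on $O\cap\Gamma$.

**Definition 2.1.** The number $\tau$ is the supremum of all $t\in(0,1]$ such that $y_d$ is the restriction of a solution in $\{U<t\}$. If there is no such $t$, we set $\tau=0$.

If $y_d=Su|_\omega$ for some control $u$, then $\tau=1$.

Problem (1.1) has a solution $u_\alpha$, with state $y_\alpha$. The residual $r_\alpha=y_\alpha|_\omega-y_d$ and the adjoint state $\varphi_\alpha=S^*r_\alpha$ are unique. As in [6, Theorem 2.1], subdifferential calculus gives

$$|\varphi_\alpha|\le\alpha\ \text{ on }E,\qquad \alpha\|u_\alpha\|_{\mathcal M(E)}+\int_E\varphi_\alpha\,du_\alpha=0.\tag{2.1}$$

Hence $\varphi_\alpha=\mp\alpha$ on $\operatorname{supp}u_\alpha^\pm$. Since $y_d\in Y$, comparison with fixed controls shows that $r_\alpha\to0$ as $\alpha\to0$.

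**Proposition 2.2.** *If $\tau<1$ and $\alpha$ is small, then $u_\alpha$ is unique. It is a finite combination of Dirac measures on $\Sigma$, with coefficients of both signs.*

*Proof.* Since $S^*1>0$ on $E$, a measure of one sign satisfies $\|u\|_{\mathcal M(E)}\le C\|Su\|$. If there were optimal controls of one sign along a sequence $\alpha\to0$, they would be bounded. A weak* limit would attain $y_d$, contradicting $\tau<1$.

Thus $\varphi_\alpha$ takes both values $\pm\alpha$ on $E$. By the strong maximum principle it takes them only on $\Sigma$. Its restriction to $\Sigma$ is analytic and not constant, so it takes them on a finite set. The difference of two optimal controls is supported in this set, and its state vanishes on $\omega$. By unique continuation the difference is zero. ∎

## 3. Continuation estimates.

We will use the following compactness theorem [9, Theorem 4.1.9].

**(H)** *Let $w_j$ be subharmonic and locally uniformly bounded above on a connected open set. Then a subsequence either tends to $-\infty$ locally uniformly, or converges in $L^1_{\rm loc}$ to a subharmonic function $w$. In the latter case $\limsup_j\sup_Qw_j\le\sup_Qw$ for every compact $Q$.*

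Suppose in addition that $\limsup w_j\le0$ locally uniformly. By the strong maximum principle, the subsequence then satisfies one of two alternatives: $w_j\to0$ in $L^1_{\rm loc}$, or $\limsup_j\sup_Qw_j<0$ for every compact $Q$.

Map $\Omega$ conformally onto the unit disk, sending a point of $\omega$ to $0$. This map is a diffeomorphism of the closures. For relatively open $O\subset\bar\Omega\setminus\bar\omega$, let $\hat O$ be the union of its image and the reflection of that image in the unit circle. This is an open subset of a fixed annulus.

Unless stated otherwise, functions are transferred to $\hat O$ by even reflection. Then $U$ is harmonic wherever $0<U<1$. Let $\psi>0$ solve $A\psi=0$ in $\Omega$ with $\psi=1$ on $\Gamma$, and put $Dv=|\nabla(v/\psi)|$.

**Lemma 3.1.** *For every solution $v$ in $O$ there is a holomorphic function $h$ in $\hat O$ with $C^{-1}|h|\le Dv\le C|h|$, where $C$ is independent of $v$ and $O$.*

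*In particular, let $O=\{t_1<U<t_2\}$ with $0\le t_1<t_2\le1$, let $v\in C^1(\bar O)$, and let $Dv\le m_i$ on $\bar O\cap\{U=t_i\}$. Then*

$$Dv\le Cm_1^{1-\theta}m_2^{\theta}\ \text{ in }O,\qquad\theta=\frac{U-t_1}{t_2-t_1}.\tag{3.1}$$

*Proof.* This is the similarity principle [15]. The function $\phi=v/\psi$ solves $\operatorname{div}(\psi^2\nabla\phi)=0$. Its odd extension to $\hat O$ is locally $C^{1,1}$, and $w=\partial_z\phi$ satisfies $\partial_{\bar z}w=qw$ with $|q|\le C$. Extend $q$ by zero. Then $b=q*\frac1{\pi z}$ is uniformly bounded, and $h=we^{-b}$ is holomorphic. The maximum principle for $\log|h|-(1-\theta)\log m_1-\theta\log m_2$ gives (3.1). ∎

**Lemma 3.2.** *Let $0<t<1$. With constants depending on $t$ and $\theta$,*

$$\|Su\|_{<t}\le C\|Su\|^{1-\theta}\|u\|_{\mathcal M(E)}^\theta\qquad(t<\theta\le1),\tag{3.2}$$

$$\|S^*g\|_{>t}\le C\|S^*g\|_{L^2(\Sigma)}^{\theta}\|g\|^{1-\theta}\qquad(0\le\theta<t).\tag{3.3}$$

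*Proof.* Let $\|u\|_{\mathcal M(E)}=1$, $y=Su$, and $\varepsilon>0$. Every derivative of $y$ is bounded on $\{U\le1-\varepsilon\}$. Interpolation between $L^2(\omega)$ and a Sobolev space of high order gives $\|y\|_{C^1(\bar\omega)}\le C\|y\|^{1-\varepsilon}$. By (3.1),

$$Dy\le C\|y\|^{1-\varepsilon-U}\quad\text{in }\{0<U<1-\varepsilon\}.$$

By compactness, the points of $\{U\le t\}$ can be joined to $\bar\omega$ by paths of bounded length in $\{U<t+\varepsilon\}$. Integration along these paths proves (3.2).

For (3.3), let $\|g\|=1$ and $\varphi=S^*g$. Elliptic estimates in $E$ and interpolation on $\Sigma$ give $\|\varphi\|_{C^1(E)}\le C\|\varphi\|_{L^2(\Sigma)}^{1-\varepsilon}$. Apply (3.1) in $\{\varepsilon<U<1\}$ and integrate along paths from $E$ in $\{U>t-\varepsilon\}$. ∎

**Lemma 3.3.** *Let $0<t<t'<1$. If $y$ is a solution in $\{U<t'\}$ and $\varphi$ is a solution in $\{U>t\}$, then*

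$$|(y,g)|\le C\|y\|_{<t'}\|S^*g\|_{>t},\qquad\Big|\int_E\varphi\,du\Big|\le C\|Su\|_{<t'}\|\varphi\|_{>t}.\tag{3.4}$$

*Proof.* Take $t<t_1<t_2<t'$. Let $\chi$ be a smooth function of $U$ that vanishes for $U\le t_1$ and equals $1$ for $U\ge t_2$. Then

$$(y,g)=\int_\Omega S^*g\;A((1-\chi)y)\,dx,\qquad\int_E\varphi\,du=\int_\Omega Su\;A(\chi\varphi)\,dx.$$

Both integrands are supported in $\{t_1\le U\le t_2\}$. There, local elliptic estimates bound $\nabla y$ by $C\|y\|_{<t'}$ and $\nabla\varphi$ by $C\|\varphi\|_{>t}$. ∎

If $g\perp Y$, then $S^*g=0$ on $E$. Hence (3.3) and (3.4) show that the restriction to $\omega$ of any solution in a set $\{U<t'\}$ belongs to $Y$.

We next introduce coordinates near $\Sigma$. By Hopf's lemma and Schwarz reflection, $1-U$ extends harmonically across $\Sigma$ to a function $\eta$ with nonzero gradient. With a conjugate function $s$, the map $z=s+i\eta$ is conformal from a neighborhood of $\Sigma$ onto a band $\{|\eta|<2\delta\}$ in $\mathbb C/\gamma\mathbb Z$. On $\Sigma$ we have $ds=|\nabla U|\,d\sigma$.

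We fix $\delta$ so small that the upper half of the band corresponds to $\{1-2\delta<U<1\}$ and that the next lemma holds. Frequencies $\xi$ and $\zeta$ range over $(2\pi/\gamma)\mathbb Z$, and $\hat u(\xi)=\int_\Sigma e^{-i\xi s}du$. The lemma is a form of Lewy's reflection principle [12].

**Lemma 3.4.** *Let $0<t<t'\le\delta$. The trace on $\Sigma$ of a solution $\varphi$ in $\{U>1-t'\}$ extends holomorphically in $s$ to $|\operatorname{Im}z|\le t$, where it is bounded by $C\|\varphi\|_{>1-t'}$. Moreover,*

$$|\hat u(\xi)|\le Ce^{t'|\xi|}\|Su\|_{<1-t}\qquad\forall u\in\mathcal M(\Sigma).\tag{3.5}$$

*Proof.* In the band the equation reads $\Delta\varphi=c\varphi$, with $c\ge0$ analytic. For $f=\sum f_\zeta e^{i\zeta s}$ and $\rho\ge0$, put $[f]_\rho=\sum e^{\rho|\zeta|}|f_\zeta|$. This norm is submultiplicative. For small $\delta$ we have $\delta^2[c(\cdot,\eta)]_\delta\le1/8$ whenever $|\eta|\le\delta$. Fix $\rho\in(t,t')$, and for an interval $I\subset[-\rho,\rho]$ let

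$$\|\varphi\|_I=\sup_{\eta\in I}[\varphi(\cdot,\eta)]_{\rho-|\eta|}.$$

The Dirichlet Green kernel of $-\partial_\eta^2+\zeta^2$ on $I$ is at most $|I|e^{-|\zeta||\eta-\eta'|}$. So the integral equation for the Dirichlet problem on $I$ is a contraction in $\|\cdot\|_I$, with constant $1/2$. The unique solution therefore has at most twice the norm of the harmonic function with the same boundary values. For $I=[-\rho,\rho]$ this yields

$$[\varphi(\cdot,0)]_\rho\le2[\varphi(\cdot,\rho)]_0+2[\varphi(\cdot,-\rho)]_0\le C\|\varphi\|_{>1-t'},$$

which is the first assertion.

Now let $\varphi$ solve $A\varphi=0$ in $E$ with boundary values $e^{-i\xi s}$. Then $|\varphi|\le1$, and the same argument gives $\|\varphi\|_{[-\rho,0]}\le Ce^{\rho|\xi|}$. Differentiating the Green representation at $\eta=0$ gives $[\partial_\eta\varphi(\cdot,0)]_\rho\le C(1+|\xi|)e^{\rho|\xi|}$. We continue $\varphi$ to $\eta>0$ by solving

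$$\varphi_\zeta(\eta)=\varphi_\zeta(0)\cosh\zeta\eta+\varphi_\zeta'(0)\frac{\sinh\zeta\eta}{\zeta}+\int_0^\eta\frac{\sinh\zeta(\eta-\eta')}{\zeta}(c\varphi)_\zeta(\eta')\,d\eta'.$$

Since $\zeta^{-1}\sinh\zeta a\le ae^{|\zeta|a}$ for $a\ge0$, this is a contraction in $\|\cdot\|_{[0,\rho]}$. We obtain a solution in $\{U>1-\rho\}$ bounded by $Ce^{t'|\xi|}$, and (3.4) gives (3.5). ∎

By (3.2) and (3.5), the compact operator $S:L^2(\Sigma,ds)\to L^2(\omega)$ is injective. Its range is dense in $Y$, because $S^*g=0$ on $\Sigma$ implies $S^*g=0$ on $E$. Let $(\sigma_k,e_k,g_k)$ be its singular system, with $\sigma_k$ nonincreasing. Thus $Se_k=\sigma_kg_k$ on $\omega$ and $S^*g_k=\sigma_ke_k$ on $\Sigma$. We set

$$\kappa_k=\log(1/\sigma_k),\qquad a_k=(y_d,g_k).$$

**Lemma 3.5.** *We have $\log k=o(\kappa_k)$, $\kappa_{k+1}/\kappa_k\to1$, and*

$$\tau=\min\Big\{1,\ \liminf_{k\to\infty}\frac{\log|a_k|}{\log\sigma_k}\Big\}.\tag{3.6}$$

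*Proof.* The adjoint operator is bounded into every $H^m(\Sigma)$. Hence $\sigma_k=O(k^{-m})$ for every $m$, which is the first claim.

For $0<t<t'\le\delta$, Lemmas 3.2 and 3.4 give

$$|\hat e_k(\xi)|\le C\min\{e^{t'\kappa_k-t|\xi|},\ e^{t'|\xi|-t\kappa_k}\}.$$

Given $\varepsilon>0$, choose $t'/t$ close to $1$. Then $|\hat e_k(\xi)|\le Ce^{-c(|\xi|+\kappa_k)}$, with some $c>0$, whenever $\big|\kappa_k-|\xi|\big|>\varepsilon|\xi|$. By Parseval's identity $\sum_k|\hat e_k(\xi)|^2=\gamma$. So for every large $|\xi|$ some $\kappa_k$ lies within $\varepsilon|\xi|$ of $|\xi|$. This proves the second claim.

If $0<\theta<\tau$, then (3.4) and (3.3) give $|a_k|\le C\sigma_k^\theta$. Conversely, if $t$ is smaller than the right-hand side of (3.6), then $\sum a_k\sigma_k^{-1}Se_k$ converges uniformly in $\{U<t\}$ by (3.2). Its sum is a solution that extends $y_d$. ∎

## 4. Growth of the optimal states.

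Throughout sections 4–6 we assume $\tau<1$. We take $\delta<1-\tau$ and put

$$K=\frac{\log(1/\alpha)}{1+\tau},\qquad t_0=1-\frac\delta2 .$$

Terms $o(K)$ may depend on fixed parameters such as $t$.

**Proposition 4.1.** *As $\alpha\to0$,*

$$\|r_\alpha\|\le e^{-\tau K+o(K)},\qquad\|u_\alpha\|_{\mathcal M(E)}\le e^{(1-\tau)K+o(K)},\tag{4.1}$$

$$\|y_\alpha\|_{<t}\le e^{(t-\tau)K+o(K)}\qquad(\tau<t<1),\tag{4.2}$$

$$\|y_\alpha-y_d\|_{<t}\le e^{(t-\tau)K+o(K)}\qquad(0<t<\tau).\tag{4.3}$$

*In (4.3), $y_d$ denotes the continuation of the target.*

*Proof.* By (2.1),

$$j:=\|r_\alpha\|^2+\alpha\|u_\alpha\|_{\mathcal M(E)}=-(y_d,r_\alpha).$$

If $0<\theta<\tau$, then (3.4), (3.3), and (2.1) give $j\le C\alpha^\theta j^{(1-\theta)/2}$. For $\theta=0$ this is the Cauchy–Schwarz inequality. Hence $j\le C\alpha^{2\theta/(1+\theta)}$, which proves (4.1).

Let $\alpha'$ correspond to a value $K'$ with $|K-K'|\le1$. By (3.2) and (4.1),

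$$\|y_\alpha-y_{\alpha'}\|_{<t}\le e^{(t-\tau)K+o(K)}\qquad(0<t<1).$$

Summing these differences over smaller values of $K$ gives (4.2). Summing over larger values, and using $r_\alpha\to0$ and unique continuation, gives (4.3). ∎

We call a sequence $\alpha\to0$ *regular* if along it

$$\|y_\alpha\|_{<t_0}\ge e^{(t_0-\tau)K-o(K)}.\tag{4.4}$$

**Theorem 4.2.** *Regular sequences exist. Every sequence is regular in each of the following cases.*

(a) *For some $t>\tau$, the target extends to a solution in $\{U<t\}\setminus Z$, where $Z\subset\Omega\setminus\bar\omega$ is finite.*

(b) *$c_0=0$ and $y_d$ is a nonzero constant. Here $\tau=\min_\Gamma U\in(0,1)$.*

(c) *The quotient $\log|a_k|/\log\sigma_k$ converges.*

*Proof.* By (2.1),

$$|(r_\alpha,g_k)|=\sigma_k^{-1}\Big|\int_\Sigma\varphi_\alpha e_k\,ds\Big|\le\sqrt\gamma\,\frac{\alpha}{\sigma_k}.$$

If $|a_k|\sigma_k\ge2\sqrt\gamma\,\alpha$, it follows from (3.4) and (3.3) that

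$$\tfrac12|a_k|\le|(y_\alpha,g_k)|\le C\|y_\alpha\|_{<t_0}\,\sigma_k^{\theta}\qquad(0\le\theta<t_0).\tag{4.5}$$

Choose indices that realize the lower limit in (3.6), and put $\alpha=|a_k|\sigma_k/(2\sqrt\gamma)$. Then $K\sim\kappa_k$, and (4.5) gives (4.4).

In case (c), associate with each small $\alpha$ the largest $k$ such that $|a_k|\sigma_k\ge2\sqrt\gamma\,\alpha$. Since $\kappa_{k+1}\sim\kappa_k$, we again have $K\sim\kappa_k$, and (4.4) follows.

In case (b), unique continuation shows that every continuation of $y_d$ is constant. This gives the value of $\tau$. We treat (a) and (b) together, with $Z=\emptyset$ in case (b). In both cases $\tau>0$.

Suppose that $\|y_\alpha\|_{<t_0}\le e^{(t_0-\tau-2\varepsilon)K}$ along a sequence, with $\varepsilon>0$ small. Apply (3.1) between the levels $\tau$ and $t_0-\varepsilon$, using (4.2) and local gradient estimates. For some $q\in(0,1)$ we obtain

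$$Dy_\alpha\le e^{q(U-\tau)K+o(K)}\quad\text{in }\{\tau<U<t_0-\varepsilon\}.\tag{4.6}$$

Take $t>\tau$ close to $\tau$ and let $O=\{0<U<t\}\setminus Z$. Let $h_\alpha$ be the function of Lemma 3.1 for $y_\alpha-y_d$ in case (a), and for $y_\alpha$ in case (b). In both cases $|h_\alpha|$ is comparable to $D(y_\alpha-y_d)$. The functions

$$w_\alpha=K^{-1}\log|h_\alpha|-(U-\tau)$$

are subharmonic in $\hat O$, and $\limsup w_\alpha\le0$ locally uniformly by (4.2) and (4.3). By (4.6), this upper limit is negative where $U>\tau$.

Only finitely many components of $\hat O$ meet $\{U=\tau\}$, and each of them meets $\{U>\tau\}$. Apply (H) on each one. The limit is either $-\infty$ or a negative subharmonic function. In the latter case it extends subharmonically over $Z$ and its mirror image, and it remains negative there by the strong maximum principle.

By upper semicontinuity there is thus a $\beta>0$ such that the limit is at most $-2\beta$ on $\{|U-\tau|\le\beta\}$. Along the subsequence, $D(y_\alpha-y_d)$ tends to zero locally uniformly in $\{|U-\tau|<\beta\}\setminus Z$. Together with (4.3), this shows that $y_\alpha\to y_d$ locally uniformly in $\{U<\tau+\beta\}\setminus Z$.

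In case (b) this is impossible at a minimum point of $U$ on $\Gamma$, where $y_\alpha=0$. In case (a) the maximum principle extends the convergence over the points of $Z$ in $\{U<\tau+\beta\}$. This contradicts the definition of $\tau$. ∎

Case (a) includes the field of finitely many point sources outside $E\cup\bar\omega$, for which $\tau=\min_ZU$. Case (c) is the typical one.

**Corollary 4.3.** *Let $g=\sum k^{-1}g_k$. For every $y_d\in L^2(\omega)$ and almost every $\lambda\in\mathbb R$, the target $y_d+\lambda g$ has $\tau=0$ and satisfies* (c).

*Proof.* The set $\{\lambda:|a_k+\lambda/k|<k^{-3}\}$ has measure $2k^{-2}$. Apply the Borel–Cantelli lemma and Lemma 3.5. ∎

## 5. Number and location of the actuators.

For small $\alpha$ write $u_\alpha=\sum_{j=1}^{N}\lambda_j\delta_{x_j}$, with $N=N(\alpha)$ and $\lambda_j\ne0$. Order the points so that their coordinates satisfy $s_1<\dots<s_N<s_{N+1}:=s_1+\gamma$. Let $V=V(\alpha)$ be the number of cyclic sign changes of $\lambda_1,\dots,\lambda_N$.

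The trace of $\varphi_\alpha/\alpha$, continued holomorphically, is denoted by $f_\alpha$. Then $f_\alpha(s_j)=-\operatorname{sign}\lambda_j$ and $f_\alpha'(s_j)=0$.

**Lemma 5.1.** *Suppose that $\|r_\alpha\|\le\alpha e^{L}$ along a sequence, where $L=L(\alpha)\to\infty$. Then*

$$|f_\alpha(z)|\le e^{(L+o(L))|\operatorname{Im}z|}\qquad(|\operatorname{Im}z|\le\delta/2).\tag{5.1}$$

*Actuators of opposite signs are at least $(\pi-o(1))/L$ apart in the coordinate $s$. In particular, $V\le(1+o(1))\gamma L/\pi$.*

*Proof.* By (3.3) and Lemma 3.4, $|f_\alpha|\le e^{L\delta/2+o(L)}$ for $|\operatorname{Im}z|\le\delta/2$. Since $|f_\alpha|\le1$ on $\mathbb R$, the three lines theorem gives (5.1).

Suppose that $f_\alpha(p)=1$, $f_\alpha(p')=-1$, and $L(p'-p)\to d$ with $|d|<\pi$. A subsequence of $f_\alpha(p+z/L)$ converges locally uniformly to an entire function $F$. This function is real on $\mathbb R$ and satisfies $|F(z)|\le e^{|\operatorname{Im}z|}$. The Bernstein–Duffin–Schaeffer inequality [2, section 11.4] states that such a function satisfies $F^2+F'^2\le1$ on $\mathbb R$. Hence $\arccos F$ is $1$-Lipschitz, which contradicts $F(0)=1$ and $F(d)=-1$. ∎

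**Theorem 5.2.** *Let $\tau<1$. Then $N(\alpha)=O(\log(1/\alpha))$ and*

$$\limsup_{\alpha\to0}\frac{V(\alpha)}{\log(1/\alpha)}=\frac{\gamma}{\pi(1+\tau)}.\tag{5.2}$$

*Every regular sequence realizes this upper limit. Along every sequence that realizes it,*

$$\frac{N}{\log(1/\alpha)}\to\frac{\gamma}{\pi(1+\tau)},\qquad\frac VN\to1,\qquad\sum_{j=1}^{N}\Big|s_{j+1}-s_j-\frac\gamma N\Big|\to0.\tag{5.3}$$

*In particular, (1.3) holds along such a sequence. In the cases* (a)–(c) *of Theorem 4.2, these limits hold as $\alpha\to0$ without restriction.*

*Proof.* By (4.1), Lemma 5.1 applies with $L=K+o(K)$. This gives the upper bound in (5.2).

*Step 1: sign changes along a regular sequence.* Put $w=e^{2\pi iz/\gamma}$ and $w_j=e^{2\pi is_j/\gamma}$. For $\operatorname{Im}z>0$ define

$$R_\alpha(z)=\hat u_\alpha(0)+2\sum_{\xi>0}\hat u_\alpha(\xi)e^{i\xi z}=\sum_{j=1}^N\lambda_j\frac{w_j+w}{w_j-w}.$$

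As a function of $w$, this is rational of degree $N$ and purely imaginary on the unit circle. Its zeros are therefore symmetric with respect to the circle. Let $n_0$ be their number in the open disk. Between two neighboring poles with coefficients of equal sign, $R_\alpha/i$ runs from one infinity to the other and hence vanishes. Thus $2n_0+(N-V)\le N$, that is,

$$V\ge2n_0.\tag{5.4}$$

To estimate $n_0$, consider on the band $0<\operatorname{Im}z<\delta$ the subharmonic functions

$$v_\alpha(z)=K^{-1}\log|R_\alpha(z)|-(1-\tau-\operatorname{Im}z).$$

By (3.5) and (4.2), $\limsup v_\alpha\le0$ locally uniformly.

For a lower bound, fix $0<t<t'<t''<\delta/2$. The functions $G(x,\cdot)$ with $U(x)<t_0$ are uniformly bounded solutions in $\{U>1-t''\}$. By Lemma 3.4, the Fourier coefficients of their traces are $O(e^{-t'|\xi|})$. Cauchy's estimate gives $|\hat u_\alpha(\xi)|\le e^{t|\xi|}\max_{\operatorname{Im}z=t}|R_\alpha|$. Expanding $y_\alpha(x)=\int G(x,\cdot)\,du_\alpha$ in a Fourier series, we obtain

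$$\|y_\alpha\|_{<t_0}\le C_t\max_{\operatorname{Im}z=t}|R_\alpha|\qquad(0<t<\delta/2).\tag{5.5}$$

Let $Q=\{\delta/4\le\operatorname{Im}z\le\delta/2\}$. Since $t$ may be taken arbitrarily close to $\delta/2$, (4.4) and (5.5) imply $\liminf\sup_Qv_\alpha\ge0$. The second alternative after (H) is thus excluded for every subsequence, and $v_\alpha\to0$ in $L^1_{\rm loc}$.

Let $m_\alpha(t)$ be the mean of $\log|R_\alpha|$ over $\operatorname{Im}z=t$. We have shown that $m_\alpha/K\to1-\tau-t$ in $L^1_{\rm loc}(0,\delta)$. Jensen's formula gives $-m_\alpha'\le2\pi n_0/\gamma$. Consequently

$$n_0\ge(1-o(1))\frac{\gamma K}{2\pi}.\tag{5.6}$$

With (5.4), this proves $V\sim\gamma K/\pi$. Since regular sequences exist, (5.2) follows.

*Step 2: the number of actuators.* On the band $|\operatorname{Im}z|<\delta/4$ let $p_\alpha=K^{-1}\log|f_\alpha'|$. By (5.1) and Cauchy's estimate, $p_\alpha\le|\operatorname{Im}z|+o(1)$. Each gap $(s_j,s_{j+1})$ with a sign change contains a point where $|f_\alpha'|\ge2/\gamma$, and there is at least one such gap.

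By (H), every sequence therefore has a subsequence along which $p_\alpha$ converges in $L^1_{\rm loc}$ to a subharmonic function $p\le|\operatorname{Im}z|$. Each $s_j$ is a zero of $f_\alpha'$, and the measures $\Delta p_\alpha$ converge weakly* to $\Delta p$. Hence

$$\limsup\frac{2\pi N}{K}\le\Delta p\big(\{\operatorname{Im}z=0\}\big)<\infty.\tag{5.7}$$

This proves $N=O(K)$.

Now consider a sequence with $V\sim\gamma K/\pi$. Each of the $V$ gaps with a sign change has length at least $\ell=(\pi-o(1))/K$, and $V\ell=\gamma-o(1)$. Hence their total excess over $\ell$ tends to zero, and so does the total length of all other gaps.

In particular, the points where $|f_\alpha'|\ge2/\gamma$ become dense in $\mathbb R/\gamma\mathbb Z$. By (H) and upper semicontinuity, $p=0$ on $\mathbb R$. The mean $m(t)$ of $p$ over $\operatorname{Im}z=t$ is convex, with $m(0)=0$ and $m(t)\le|t|$. Therefore

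$$\Delta p\big(\{\operatorname{Im}z=0\}\big)=\gamma\,\big(m'(0+)-m'(0-)\big)\le2\gamma .$$

Now (5.7) gives $V\le N\le(1+o(1))\gamma K/\pi$, which proves the first two limits in (5.3). The third follows from these and the above estimate of the gaps. It implies $s_j-s_1-(j-1)\gamma/N\to0$ uniformly in $j$, and hence (1.3). ∎

*Remark 5.3.* The upper limit in (5.2) need not be a limit. Let $0<\tau<1$ and $y_d=\sum_i\sigma_{k_i}^\tau g_{k_i}$, where $\kappa_{k_{i+1}}/\kappa_{k_i}\to\infty$. By (3.6), this target has level $\tau$. For $\alpha=\sigma_{k_{i+1}}^{2\tau}$, comparison with the control $\sum_{l\le i}\sigma_{k_l}^{\tau-1}e_{k_l}\,ds$ gives $\|r_\alpha\|\le\alpha^{1/2-o(1)}$. Lemma 5.1 then yields $V\le(\gamma/(2\pi)+o(1))\log(1/\alpha)$.

## 6. Comparison with other point controls.

The norm in (1.1) is a convex substitute for the number of actuators. We show that it overestimates the necessary number by at least a factor of two, if large control amplitudes are acceptable. The clusters used below come from approximation by logarithmic derivatives of polynomials; cf. [11].

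**Theorem 6.1.** *Let $\tau<1$ and $c_0=0$ on $E$. Along every regular sequence there are controls $\tilde u_\alpha\in\mathcal M(E)$, consisting of at most $(\frac12+o(1))N(\alpha)$ Dirac measures, such that*

$$\|S\tilde u_\alpha-y_\alpha\|=o(\|r_\alpha\|).$$

*Proof.* Since $V\sim\gamma K/\pi$, Lemma 5.1 implies $\|r_\alpha\|\ge e^{-\tau K-o(K)}$.

Fix $\varepsilon>0$, and then $\beta>0$ with $(1+\varepsilon)(1-2\beta)\ge1+\varepsilon/2$. Let $O=\{U>\beta\}$. Let $\mathcal G(x,p)$ be the sum of the Green functions of the Laplacian in $\hat O$ with poles at $p$ and at its mirror image, normalized to have the singularity $\log(1/|x-p|)$. The Riesz representation of $U-\beta$ gives

$$\int_\Sigma\mathcal G(x,p)\,ds(p)=2\pi(1-\beta)\qquad(x\in E).$$

Truncate the kernel from above and approximate $ds$ by discrete measures. This gives distinct interior points $p_1,\dots,p_m$ of $E$ with

$$\frac\gamma m\sum_i\mathcal G(\cdot,p_i)\ge2\pi(1-2\beta)\quad\text{on }E.$$

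Let $k=\lceil(1+\varepsilon)\gamma K/(2\pi m)\rceil$. Let $X\subset L^2(\omega)$ be spanned by the derivatives of $G(\cdot,p)$ in $p$ of order at most $k$, taken at the points $p_i$.

Suppose that $g\perp X$ and $\|g\|=1$. Then $S^*g$ vanishes to order $k+1$ at every $p_i$. The associated function $h$ of Lemma 3.1 is bounded by $C$ in $\hat O$, and it has zeros of order at least $k$ at the $p_i$ and their mirror images. Hence

$$\log|h|\le C-k\sum_i\mathcal G(\cdot,p_i)\le C-(1+\varepsilon/2)K\quad\text{on }E.$$

Integrating from $p_1$, we get $|S^*g|\le Ce^{-(1+\varepsilon/2)K}$ on $E$. By duality and (4.1),

$$\operatorname{dist}(y_\alpha|_\omega,X)\le e^{-(\tau+\varepsilon/2)K+o(K)}=o(\|r_\alpha\|).$$

It remains to approximate the elements of $X$ by states of $m(k+1)$ actuators. Since $G(x,\cdot)$ is harmonic near $p=p_i$, it suffices to realize the functional

$$H\mapsto b_0H(p)+\operatorname{Re}\sum_{l=1}^kb_l\,\partial_z^lH(p)$$

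on harmonic functions $H$, where $b_0\in\mathbb R$ and $b_1,\dots,b_k\in\mathbb C$. For large $\lambda$, choose $z_1,\dots,z_k\in\mathbb C$ with $\sum_jz_j^l=l!\,b_l/(2\lambda)$ for $1\le l\le k$. Newton's identities show that such numbers exist and are $O(\lambda^{-1/k})$. By Taylor's formula, the measure

$$b_0\delta_p+\lambda\sum_{j=1}^k(\delta_{p+z_j}-\delta_p)$$

realizes the functional with error $O(\lambda^{-1/k})$, uniformly for $H=G(x,\cdot)$ with $x\in\omega$.

We take $\lambda$ sufficiently large for each $\alpha$. Since $m(k+1)\sim(1+\varepsilon)N/2$, a diagonal choice of $\varepsilon\to0$ completes the proof. ∎

## 7. More general geometries.

We first determine how the actuators are divided among several control regions.

**Theorem 7.1.** *Let $E$ be the union of finitely many disjoint closed regions $E_i$ bounded by analytic Jordan curves $\Sigma_i$, with the other assumptions unchanged. Suppose that $\tau<1$ and that $\{U>\tau\}$ is connected, which is automatic if $\tau=0$.*

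*Then Theorem 4.2 remains valid. Along every regular sequence, $u_\alpha$ is eventually unique and finitely supported in $\bigcup\Sigma_i$. On each $\Sigma_i$ it satisfies (5.3), with $\gamma$ replaced by $\gamma_i=\int_{\Sigma_i}|\nabla U|\,d\sigma$.*

*Proof.* Sections 3 and 4 apply with coordinates introduced on each $\Sigma_i$. In the proof of (3.5), the test function is taken to be zero near the other regions.

We may assume that $u_\alpha$ is supported in $\bigcup\Sigma_i$. Indeed, sweeping it onto the boundary by means of the Dirichlet problem in $E$ preserves the state outside $E$ and does not increase the norm. Define $R_{\alpha,i}$ by the Fourier series of $u_\alpha|_{\Sigma_i}$, and define $v_{\alpha,i}$ as in Step 1 of Theorem 5.2. Again $\limsup v_{\alpha,i}\le0$ locally uniformly.

Suppose that for some $i$ the second alternative after (H) holds along a subsequence. For $x$ in the band around $\Sigma_i$ with $U(x)<t_0$, the proof of (5.5) gives

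$$|y_\alpha(x)|\le C_t\max_{\operatorname{Im}z=t}|R_{\alpha,i}|+C\sum_{l\ne i}\max_{\operatorname{Im}z=3\delta/4}|R_{\alpha,l}|\qquad(0<t<\delta/2).$$

For $t$ close to $\delta/2$, the right-hand side is at most $e^{(t_0-\tau-\varepsilon)K}$ with some $\varepsilon>0$. Hence $K^{-1}\log Dy_\alpha-(U-\tau)$ stays below a negative constant on a small disk.

The set $\{\tau<U<1\}$ is connected. By Lemma 3.1 and (H), this function stays below a negative constant on each compact subset of it, along a further subsequence. Integrating along paths as in Lemma 3.2, and using (4.2) at a level below $t_0$, we contradict (4.4).

Thus $v_{\alpha,i}\to0$, and (5.6) holds on every $\Sigma_i$. In particular, $R_{\alpha,i}$ has zeros and is not identically zero. This is impossible for a measure of one sign, because then $\operatorname{Re}R_{\alpha,i}$ has a strict sign. So both signs occur on each $\Sigma_i$. The remainder of the proofs of Proposition 2.2 and Theorem 5.2 now applies on each $E_i$. ∎

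Without analyticity, or in three dimensions, we obtain only the order of magnitude. Let $N^*(\alpha)$ be the least number of Dirac measures in a control $u$ with $J_\alpha(u)\le\min J_\alpha+\alpha^2$.

**Theorem 7.2.** *Let $\Omega\subset\mathbb R^n$, $n=2$ or $3$, be a bounded domain that is convex or $C^{1,1}$, and let $c_0=0$. Let $E\subset\Omega$ be compact with nonempty interior, and let $\omega\subset\Omega$ be open and nonempty with $\bar\omega\cap E=\emptyset$.*

*For every target, $N^*(\alpha)=O(\log^{n-1}(1/\alpha))$. Moreover, there are $c>0$ and a bounded random element $g$ of $L^2(\omega)$ with the following property. For every $y_d$, with probability one, the target $y_d+g$ satisfies $N^*(\alpha)\ge c\log^{n-1}(1/\alpha)$ for all small $\alpha$.*

*Proof.* Split $E$ into finitely many Borel pieces, each contained in a ball whose fourfold dilate lies in $\Omega\setminus\bar\omega$. On each ball, any function $S^*v$ is within $C2^{-m}\|v\|$ of a harmonic polynomial of degree at most $m$. These polynomials form a space of dimension $O(m^{n-1})$.

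By Carathéodory's theorem, the restrictions of $u_\alpha^\pm$ to each piece can be replaced by positive measures on the closure of the piece that have $O(m^{n-1})$ atoms and the same integrals against this space. The norm of the control does not increase. The state changes by at most $C2^{-m}\|u_\alpha\|_{\mathcal M(E)}\le C2^{-m}/\alpha$ in $L^2(\omega)$. Taking $m$ proportional to $\log(1/\alpha)$ proves the upper bound.

For the lower bound, take a ball $B$ whose fourfold dilate lies in $E$. Let $(\sigma_k,e_k,g_k)$ now be the singular system of $S:L^2(\partial B)\to L^2(\omega)$. Let $u$ be the trace on $\partial B$ of a harmonic polynomial $H$ of degree at most $m$, with $\|u\|_{L^2(\partial B)}=1$. For a cutoff $\chi$ equal to $1$ on $2B$ and supported in $3B$,

$$1=-\int Su\,\Delta(\chi H)\,dx\le C^{m+1}\sup_{3B\setminus2B}|Su|\le C^{m+2}\|Su\|^\theta .$$

The last inequality holds with a fixed $\theta>0$, by the three-ball inequality along chains in $\Omega\setminus\bar B$. The min-max principle gives $\sigma_k\ge e^{-Cm}$ for $k\le m^{n-1}$. Hence there is $c_1>0$ such that $\sigma_M\ge e^{-L/2}$ for $M=\lfloor c_1L^{n-1}\rfloor$ and all large integers $L$.

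Let $g=\sum k^{-1}\beta_kg_k$, with $\beta_k$ independent and uniformly distributed on $[-1,1]$. Let $L\le\log(1/\alpha)<L+1$, and let $u$ be within $\alpha^2$ of the minimum for the target $y_d+g$. Then $\|u\|_{\mathcal M(E)}\le Ce^L$, and convexity gives $\frac12\|Su-y_\alpha\|^2\le\alpha^2$. Estimating $(r_\alpha,g_k)$ as before (4.5), we get

$$|(Su-y_d-g,g_k)|\le Ce^{-L/2}\qquad(k\le M).$$

States depend smoothly on the positions and linearly on the coefficients. So the states of all controls with at most $N\le M$ atoms and norm at most $Ce^L$ are covered by $e^{CNL}$ balls of radius $e^{-L/2}$ in $L^2(\omega)$. The probability that some such control satisfies the last display is therefore at most

$$e^{CNL}\big(CMe^{-L/2}\big)^M.$$

For $N=\lfloor c_2M\rfloor$ with $c_2>0$ small, this is summable in $L$. The Borel–Cantelli lemma finishes the proof. ∎

## 8. A Neumann control problem.

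We return to the plane and let $\Gamma$ be an analytic Jordan curve. Assume that $\omega\ne\emptyset$ is open and Lipschitz, $\bar\omega\subset\Omega$, and $\Omega\setminus\bar\omega$ is connected. Let $0\le c_0\in C^\infty(\bar\Omega)$ be analytic in a neighborhood of $\Gamma$, with $c_0\not\equiv0$. We consider (1.1) with $E=\Sigma=\Gamma$ and

$$-\Delta y+c_0y=0\ \text{ in }\Omega,\qquad\partial_\nu y=u\ \text{ on }\Gamma .$$

A fixed source term, as in [6, section 5], can be absorbed into $y_d$. Now $U$ is harmonic in $\Omega\setminus\bar\omega$, with values $0$ on $\bar\omega$ and $1$ on $\Gamma$. In the definitions of $G$, $S^*$, and of a solution in $O$, the homogeneous Neumann condition replaces the Dirichlet condition.

**Theorem 8.1.** *If $\tau<1$, then Proposition 2.2, Theorem 4.2 with the cases* (a) *and* (c), *and Theorem 5.2 hold for this problem. So does Corollary 4.3, for arbitrary $y_d$.*

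*Proof.* We list the changes in section 3.

Lemma 3.1 is needed only for open sets $O\subset\Omega\setminus\bar\omega$, so no reflection is required. In the proof of (3.3), the gradient of $S^*g$ on $\Gamma$ is tangential, and interpolation on $\Gamma$ bounds it directly. In Lemma 3.3 the cutoff is constant near $\Gamma$, so it preserves the boundary condition.

For the first assertion of Lemma 3.4, extend $\varphi$ and $c$ evenly in $\eta$. The argument used only the analyticity of $c$ in $s$, which is preserved. For (3.5), solve the Cauchy problem with data $\varphi=e^{-i\xi s}$ and $\partial_\eta\varphi=0$ by the same contraction.

In Proposition 2.2, Hopf's lemma gives $S^*1>0$ on $\Gamma$, and Lemma 3.4 gives the analyticity of the adjoint trace. The proofs of Lemma 3.5 and of the results in sections 4 and 5 use only these facts and the lemmas above. ∎

For example, let $\Omega$ be the unit disk and $\omega$ the concentric disk of radius $\rho$. For almost every target in the sense of Corollary 4.3, the optimal control has $(2+o(1))\log\alpha/\log\rho$ actuators, and they become equally spaced on the circle.

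## 9. Conclusion.

For the planar problems considered here with $\tau<1$, the number and the limit distribution of the actuators are governed by a condenser formed by the control and observation regions. The law holds along a sequence for every such target, and without restriction for almost every target. We have not determined the sharp constant or the limit distribution for nonanalytic control regions or in three dimensions. There, Theorem 7.2 gives only the order of magnitude for nearly optimal controls.

## REFERENCES

[1] V. V. Andrievskii and H.-P. Blatt, *Discrepancy of Signed Measures and Polynomial Approximation*, Springer, New York, 2002.

[2] R. P. Boas, *Entire Functions*, Academic Press, New York, 1954.

[3] G. Bourion, *L'ultraconvergence dans les séries de Taylor*, Hermann, Paris, 1937.

[4] K. Bredies and M. Carioni, *Sparsity of solutions for variational inverse problems with finite-dimensional data*, Calc. Var. Partial Differential Equations, 59 (2020), article 14.

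[5] G. Buttazzo, F. Santambrogio, and N. Varchon, *Asymptotics of an optimal compliance-location problem*, ESAIM Control Optim. Calc. Var., 12 (2006), pp. 752–769.

[6] E. Casas, C. Clason, and K. Kunisch, *Approximation of elliptic control problems in measure spaces with sparse solutions*, SIAM J. Control Optim., 50 (2012), pp. 1735–1752.

[7] C. Clason and K. Kunisch, *A measure space approach to optimal source placement*, Comput. Optim. Appl., 53 (2012), pp. 155–171.

[8] V. Duval and G. Peyré, *Exact support recovery for sparse spikes deconvolution*, Found. Comput. Math., 15 (2015), pp. 1315–1355.

[9] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, 2nd ed., Springer, Berlin, 1990.

[10] M. I. Kadec, *On the distribution of points of maximum deviation in the approximation of continuous functions by polynomials*, Uspekhi Mat. Nauk, 15 (1960), pp. 199–202.

[11] J. Korevaar, *Asymptotically neutral distributions of electrons and polynomial approximation*, Ann. of Math., 80 (1964), pp. 403–410.

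[12] H. Lewy, *On the reflection laws of second order differential equations in two independent variables*, Bull. Amer. Math. Soc., 65 (1959), pp. 37–58.

[13] K. Pieper and B. Vexler, *A priori error analysis for discretization of sparse elliptic optimal control problems in measure space*, SIAM J. Control Optim., 51 (2013), pp. 2788–2808.

[14] Y. Polyanskiy and Y. Wu, *Self-regularizing property of nonparametric maximum likelihood estimator in mixture models*, preprint, arXiv:2008.08244, 2020.

[15] I. N. Vekua, *Generalized Analytic Functions*, Pergamon Press, Oxford, 1962.

[16] J. L. Walsh, *Interpolation and Approximation by Rational Functions in the Complex Domain*, 5th ed., AMS, Providence, RI, 1969.
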